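# How Much Harder Can Bribery Get in Structured Multiwinner Approval Elections?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bribery under multiwinner approval voting can turn from polynomial-time solvable to NP-hard when the election must keep the candidate interval (CI) or the voter interval (VI) property. We ask how well the cost of bribery can still be approximated, and find that the four known reversals of this kind have four different answers. Priced deletion of approvals in CI elections is APX-complete. It can be approximated within $12$ in polynomial time, within $3/2$ for each fixed committee size, and within $3/2+\varepsilon$ in quasi-polynomial time. Unit-price swaps in CI elections with $m$ candidates can be approximated within $6m$, but not within $m^{1-\varepsilon}$ unless P = NP. Priced swaps in VI elections admit no approximation unless P = NP. The same holds for priced destructive addition of approvals in CI elections, but only because of empty ballots. Without them the problem stays NP-hard, yet has an $8$-approximation and a quasi-polynomial approximation scheme.

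## 1 Introduction

We study the approximability of bribery under the multiwinner approval rule in structured elections. The rule elects the $k$ candidates with the most approvals. In the model of Faliszewski, Skowron, and Talmon (2017), a briber pays for adding, deleting, or swapping approvals. The least payment that puts a candidate into a winning committee measures how close this candidate came to winning.

Kusek, Bredereck, Faliszewski, Kaczmarczyk, and Knop (2022) required the election to have one of the two interval properties of Elkind and Lackner (2015), both before and after the bribery. Structure usually helps algorithms, but they found four easy problems that it makes NP-complete. These are priced deletion for CI, unit-price swaps for CI, single-winner priced swaps for VI, and priced destructive addition for CI.

An analyst who compares candidates by their bribery costs may be content with estimates. It is then natural to ask how deep these reversals are. Does structure take away only the exact value of the measure, or everything that can be said about it efficiently?

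**Example 1.** In the hotel scenario of Kusek et al., candidates are days and ballots are bookings. A guest shortens a stay by arriving later or by leaving earlier. If we know one day that the guest will keep, these two decisions are independent. Otherwise they interact, since the guest might keep only the start of the stay or only its end. We will see that guessing such a day for every guest raises the cost by at most one half.

**Our Contribution.** We give approximation bounds for every CI and VI problem that Kusek et al. proved NP-complete (see Table 1). Hardness of approximation assumes P ≠ NP. The four reversals behave as follows.

1. Priced deletion for CI is APX-complete. It has a constant-factor approximation for arbitrary prices, scores, and committee sizes.
2. For unit-price swaps in CI elections, the best ratio is linear in the number $m$ of candidates, up to a factor $m^{\varepsilon}$. The lower bound holds already for a single winner.
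3. For priced swaps it is NP-hard to decide whether the cost is zero, in both domains and for a single winner.
4. Priced destructive addition for CI has no approximation in general, but has a quasi-polynomial approximation scheme (QPTAS) if no ballot is empty. Kusek et al. used empty ballots in their hardness proof and found this unappealing. We show that NP-hardness does not need them.

| Problem | Unrestricted | Structured: algorithms | Structured: hardness |
|---|---|---|---|
| Priced-Del-CI | P | $12$; $3/2$ for fixed $k$; $3/2+\varepsilon$ in quasi-polynomial time [Thm. 4] | APX-hard for $k=1$ [Thm. 5] |
| Swap-CI | P | $6m$ [Thm. 6] | no $m^{1-\varepsilon}$ for $k=1$ [Thm. 6] |
| Priced-Swap-CI and -VI, $k=1$ | P | none | no ratio [Thm. 7] |
| Destructive Priced-Add-CI, no empty ballots | P | $8$; QPTAS [Thm. 8] | NP-hard [Thm. 8] |
| Destructive Priced-Add-CI | P | none | no ratio [Thm. 9] |

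*Table 1: Our results. The unrestricted column is due to Faliszewski (2008), Faliszewski et al. (2017), and Kusek et al. (2022). Destructive swaps are discussed in Section 6.*

**Covering with Outliers.** Our main algorithms solve a covering problem on a line. Its intervals can be extended at a growing cost, and a given number of points may be left undercovered.

With fixed intervals of equal cost, this is partial interval multicover. Li et al. (2026) gave an approximation scheme for it, and Zhou et al. (2026) proved it NP-complete. Alimi et al. (2026) treat the maximization version. Chakaravarthy et al. (2011) gave a $16$-approximation for weighted intervals that may be bought repeatedly. None of these results handles extendable intervals together with outliers, which is the combination that bribery needs.

We borrow several tools from scheduling and packing:

- replacing a cost function by intervals of geometrically growing weight (Bansal and Pruhs, 2014);
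- cutting a cost function into bands (Antoniadis et al., 2017);
- smoothing budgets to shrink a dynamic program (Batra et al., 2018);
- linear grouping (Fernandez de la Vega and Lueker, 1981) and its use for covering on a line (Höhn et al., 2018).

Deletion also has a known special case. If $k=1$ and the preferred candidate has one approval, then the surviving ballots must be disjoint, and the problem contains convex recoloring of weighted paths. Moran and Snir (2007) gave a $2$-approximation for that problem. Lima and Wakabayashi (2014) and Bar-Yehuda et al. (2018) obtained $3/2$ when each color occurs at most twice. Our concern is with arbitrary scores and committee sizes.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $[t]_0=[t]\cup\{0\}$. The empty set counts as an interval.

**Approval Elections.** An election has $m$ candidates and $n$ voters, and each voter's ballot is a set of candidates. The score of a candidate is the number of ballots containing him or her. Every set of $k$ candidates with the highest total score is a winning committee. Thus a candidate belongs to some winning committee exactly if at most $k-1$ candidates have a higher score.

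**Structured Elections.** A CI election comes with an order of the candidates, the *axis*, in which every ballot is an interval. We then identify the candidates with $[m]$. A VI election comes with an order of the voters in which the supporters of every candidate form an interval.

**Bribery Problems.** A unit operation changes one ballot. It adds a candidate (Add), removes one (Del), or replaces one by another (Swap). Every operation costs $1$, except in the Priced variants, where each has its own nonnegative integer price. Forbidden operations are modeled by sufficiently large prices.

A bribery is *successful* if two conditions hold. The final election must be CI or VI for the given order, as indicated by the name of the problem. Also, the preferred candidate $p$ must belong to some winning committee. In the destructive variants, a despised candidate $d$ must instead belong to none.

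We write OPT for the least cost of a successful bribery. An $\alpha$-approximation finds a successful bribery of cost at most $\alpha\cdot\mathrm{OPT}$ whenever one exists. If deciding $\mathrm{OPT}=0$ is NP-hard, then no polynomial-time algorithm achieves any ratio unless P = NP.

**Computational Problems.** We use the NP-completeness of 3-SAT and of Independent Set in cubic graphs (Garey and Johnson, 1979). We also use the APX-hardness of Vertex Cover in cubic graphs (Alimonti and Kann, 2000). The next problem is NP-complete even with numbers in unary (Garey and Johnson, 1979).

**Definition 1.** In Numerical 3-Dimensional Matching (N3DM) we are given $T$ and positive integers $a_i,b_i,c_i<T$ for $i\in[q]$, with total sum $qT$. We ask if they can be split into $q$ triples of sum $T$, each with one number of each kind.

Our algorithms rest on the following problem.

**Definition 2.** In Ray Cover we are given the points $[m]$, a nonnegative integer demand for each point, an integer $K$, and $N$ rays. A *ray* is an increasing (right-going) or decreasing (left-going) sequence of consecutive points $t_1,\dots,t_\ell$, with its own costs $0\le f(t_1)\le\dots\le f(t_\ell)$. A solution buys an initial segment of each ray. It pays the cost of the segment's last point, or nothing if the segment is empty. The *coverage* of a point is the number of bought segments containing it. We seek a cheapest solution in which at most $K$ points have coverage below their demand.

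## 3 Covering with Rays

Without outliers, Ray Cover is a flow problem.

**Theorem 1.** *Ray Cover can be solved exactly in time $m^K$ times a polynomial.*

*Proof.* Guess the outliers and set their demands to zero. Form a network on the nodes $[m]_0$. For each point $t$, add an arc $t\to t-1$ of cost zero, unbounded capacity, and lower bound equal to the demand of $t$.

Each ray gets a new node $y$. For a right-going ray starting at $a$, add an arc $a-1\to y$ of capacity one and, for each of its points $t$, an arc $y\to t$ of cost $f(t)$. For a left-going ray starting at $b$, add an arc $y\to b$ of capacity one and arcs $t-1\to y$ of cost $f(t)$.

An integral circulation selects at most one segment per ray. By conservation, the flow on $t\to t-1$ is the coverage of $t$. So a minimum-cost integral circulation gives an optimal solution. ∎

For unbounded $K$ we give two approximation algorithms. They share three preparatory steps.

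**Normalizing.** Fix $\varepsilon\in(0,1)$ and guess the largest amount $W$ that an optimal solution pays for one ray. If $W=0$, we buy all free points and stop. Otherwise we remove from the rays all points of cost above $W$. We buy all points of cost at most $\varepsilon W/N$, remove them from their rays, and lower the demands accordingly. This costs at most $\varepsilon\cdot\mathrm{OPT}$ and does not raise the optimum. After rescaling, all costs lie in $(1,N/\varepsilon]$.

**Cutting.** Given increasing thresholds, a *band* is the range $(b,b']$ between two consecutive ones. We cut each ray into subrays, one for each band that its costs meet, and keep the costs. A solution for the subrays yields one for the rays: extend each ray to the last point bought in any of its subrays. This neither raises the cost nor lowers any coverage.

**Blocks.** We add points of demand zero so that $m=2^D$. The *blocks* are the dyadic intervals of $[m]$. They form a complete binary tree whose leaves are the points.

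### 3.1 A Constant Factor in Polynomial Time

We will replace the rays by *pieces*. A piece is an interval with a *class* $i\in[L]_0$, a weight $4^i$, and a *home* block $u$. It is a suffix of $u$ if $u$ is a left child and a prefix of $u$ if $u$ is a right child. We write $w(S)$ for the total weight of a set $S$ of pieces.

A dynamic program that sweeps the line would like to remember which bought pieces contain the current point. There are too many such sets. The next lemma shows that, at a small extra cost, polynomially many suffice.

The idea is to buy slightly more than needed. At a given point, a family of similar pieces then either is exhausted or has a surplus. Exhausted families are easy to describe, and a surplus lets us forget smaller families.

**Lemma 1.** *Fix a positive integer $r$, and let $\rho=2^{1/r}$, $\gamma=2^r$, and $\lambda=\gamma/(\gamma-1)$. Given $M$ pieces, we can compute for each point $t$ a family $\mathcal F_t$ of sets of pieces containing $t$, in time polynomial in $m$, $M$, and $2^L$, with the following property. For every set $S$ of pieces there are $F_t\in\mathcal F_t$ such that:*

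1. *$|F_t|$ is at least the number of pieces of $S$ containing $t$, for every $t$; and*
2. *$\sum_t w(F_t\setminus F_{t-1})\le\frac43\rho\lambda^2\,w(S)$, where $F_0=\emptyset$.*

*Proof.* The *group* $g=(u,i)$ consists of all pieces with home $u$ and class $i$, listed from longest to shortest. It may be empty. For $t\in u$, let $a_g(t)$ be the number of its members containing $t$. The members are nested, so these are the first $a_g(t)$ members, and $a_g$ is monotone on $u$.

*Quotas.* Fix $S$. Let $S(u,i)$ be the number of pieces of $S$ with home $u$ and class at least $i$. Consider the number
$$\lambda\cdot\max\{\gamma^e\,S(u',i+re)\;:\;u'\text{ is a descendant of }u\text{ at distance }e\ge0\}.$$
Let $Q(u,i)$ be this number rounded up to an integer power of $\rho$, with zero staying zero. Since $\gamma$ is a power of $\rho$, for each child $u'$ of $u$ we have
$$Q(u,i)\ge\lambda S(u,i),\qquad Q(u,i)\ge Q(u,i+1),\qquad Q(u,i)\ge\gamma\,Q(u',i+r).\tag{1}$$

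To bound the quotas, replace the maximum by a sum. A piece of $S$ of class $i'$ is counted at the ancestor of its home at distance $e$, for the classes $i\le i'-re$. We have
$$\sum_{e\ge0}\ \sum_{i\le i'-re}\gamma^e4^i\le\tfrac43\,4^{i'}\sum_{e\ge0}\gamma^{-e}=\tfrac43\lambda\,4^{i'}.$$
Therefore
$$\sum_{u,i}4^iQ(u,i)\le\tfrac43\rho\lambda^2\,w(S).\tag{2}$$

*The sets $F_t$.* Let $A_g$ consist of the first $\lfloor Q(g)\rfloor$ members of $g$, or of all members if there are fewer. Call $g=(u,i)$ *full* at $t\in u$ if $a_g(t)\ge Q(g)$. If $g$ is full at $t$, then $A_g$ has $\lfloor Q(g)\rfloor$ members and all contain $t$. If not, then $A_g$ includes every member of $g$ that contains $t$.

We say that $g=(u,i)$ *hides* $g'=(u',i')$ in two cases:

- $u'=u$ and $i<i'$; or
- $u'$ is a descendant of $u$ at distance $e\ge1$ and $Q(g')\le\gamma^{-e}Q(g)$.

By (1), hiding is a strict partial order. A group is *visible* at a point $t$ of its block if no group that hides it is full at $t$. Let $F_t$ consist of the pieces that contain $t$ and belong to $A_g$ for some $g$ visible at $t$.

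*Cost.* The points at which a given group is not full form a prefix or a suffix of its block. Hence the points at which a given group is visible form an interval. Each piece therefore lies in $F_t$ for an interval of values of $t$, and enters the sum in item 2 at most once. So item 2 follows from (2).

*Coverage.* Fix $t$, and let $u_0\supset\dots\supset u_D$ be the blocks containing it. A group that is visible and not full contributes all its members containing $t$, including those in $S$. We charge the other pieces of $S$ containing $t$ to visible full groups.

For each $j$, let $i$ be the least class such that $(u_j,i)$ is full or invisible, if there is one. At most $S(u_j,i)\le Q(u_j,i)/\lambda$ pieces with home $u_j$ need to be charged. If $(u_j,i)$ is visible, we charge them to this group. Otherwise, by transitivity, it is hidden by a visible full group $g$. By the choice of $i$, the block of $g$ lies $e\ge1$ levels higher. Hence $Q(u_j,i)\le\gamma^{-e}Q(g)$, and we charge the pieces to $g$.

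The total charge of a visible full group $g$ is an integer not exceeding $\frac{Q(g)}{\lambda}\sum_{e\ge0}\gamma^{-e}=Q(g)$. It is thus at most the $\lfloor Q(g)\rfloor$ pieces that $g$ contributes. This proves item 1.

*Counting.* The groups visible at $t$ in block $u_j$ are those of classes $0,\dots,\tau_j$, for some $\tau_j\ge-1$. Only the last of them can be full. So $F_t$ is determined by three things: the numbers $\tau_j$, the set of levels $j$ with a visible full group, and the quotas of those groups.

We claim that $\tau_{j+1}\le\tau_j+r$. This is trivial if $\tau_{j+1}<r$. Otherwise, by (1), the group $(u_j,\tau_{j+1}-r)$ hides the visible group $(u_{j+1},\tau_{j+1})$. By transitivity it is visible too, which proves the claim. Hence $\tau_j-rj$ is a nonincreasing integer sequence of length $D+1$ in a range of size $O(L+D)$. There are $2^{O(L+D)}$ such sequences.

Next, let $g$ and $g'$ be visible full groups with positive quotas, at levels $j<j'$. Since $g$ does not hide $g'$, we have
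$$\log_\rho Q(g)+r^2j<\log_\rho Q(g')+r^2j'.$$
These integers lie in a range of size $O(D+\log M)$, so there are $2^{O(D+\log M)}$ possible increasing sequences of them. Marking the levels with a visible full group, and those where its quota is zero, adds a factor of $3^{D+1}$.

We let $\mathcal F_t$ contain the set given by each description of this form. These families do not depend on $S$. ∎

**Theorem 2.** *Ray Cover has a polynomial-time $8$-approximation.*

*Proof.* Normalize the instance and fix a large $r$. For each $\sigma\in\{0,\frac1r,\dots,\frac{r-1}r\}$, cut the rays at the thresholds $4^{i+\sigma}$. Regard each subray as an interval that is bought whole, at the upper threshold of its band.

If an optimal solution pays $x$ for a ray, we can imitate it by buying the intervals of that ray with weight below $4x$. Averaged over $\sigma$, their total weight is at most
$$\frac1r\sum_{h\,:\,4^{h/r}<4x}4^{h/r}\le\kappa_r x,\qquad\text{where }\kappa_r=\frac{4}{r(1-4^{-1/r})}.$$
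So for some $\sigma$ the intervals admit a solution of weight at most $\kappa_r\cdot\mathrm{OPT}$.

Split each interval with at least two points at the middle of the smallest block containing it. This gives two pieces whose homes are the children of that block. A one-point interval is a piece whose home is its leaf. Each piece gets the full weight of its interval, so the optimum at most doubles. Up to the common factor $4^\sigma$, the weights are $4^i$ with $i\le L=O(\log N)$. Hence Lemma 1 applies in polynomial time.

We now choose sets $F_t\in\mathcal F_t$ that minimize $\sum_tw(F_t\setminus F_{t-1})$, subject to $|F_t|$ being below the demand of $t$ for at most $K$ points. This is a dynamic program whose states consist of $t$, $F_t$, and the number of outliers so far. The union of the chosen sets is feasible, and its weight is at most the minimized sum. We buy every interval that has a piece in this union.

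By Lemma 1, the best $\sigma$ gives a ratio of at most $\varepsilon+2\kappa_r\cdot\frac43\rho\lambda^2$. As $r\to\infty$ and $\varepsilon\to0$, this tends to $32/(3\ln4)<7.7$. Suitable constants $r$ and $\varepsilon$ give the theorem. ∎

### 3.2 An Approximation Scheme in Quasi-Polynomial Time

With more time we can avoid rounding the costs. We write the coverage as a difference of two counts, and round each count in the safe direction.

**Theorem 3.** *For each fixed $\varepsilon>0$, Ray Cover has a $(1+\varepsilon)$-approximation that runs in quasi-polynomial time.*

*Proof.* Normalize the instance and fix a large integer $r$. For each $\sigma\in[r-1]_0$, cut the rays at the thresholds $2^{ir+\sigma}$. To imitate a payment of $x$, we pay $x$ for one subray and buy the earlier subrays whole. Averaged over $\sigma$, the latter cost at most $\frac1r\sum_{h:\,2^h<x}2^h<2x/r$.

Thus, losing a factor of $1+2/r$, we may assume that each ray has all its costs in one of $O(\log N)$ bands. Within a band, costs differ by a factor of at most $R=2^r$. Fix a small $\delta>0$ such that $1/\delta$ is an integer.

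*Items.* A ray is *used* if its bought segment is nonempty. The *range* of a ray is the set of all its points. The *tail* of a used ray is the part that is not bought. The coverage of $t$ is the number of ranges of used rays containing $t$, minus the number of tails containing $t$.

We call ranges and nonempty tails *items*. Each item is an interval that ends at the last point of its ray. Its *home* is the smallest block containing it. Its *near half* is the child of the home that contains the last point of the ray, and its *far half* is the other child. If the home is a leaf, then the near half is the leaf and the far half is empty.

The *reach* of an item is the number of its points in the far half. Its *type* consists of its kind (range or tail), band, direction, and home. Items of one type are nested within the far half. For each range type, we fix a list of all rays of that type in order of nonincreasing reach.

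A *rounding* of a solution shortens ranges of used rays and lengthens tails, in both cases within the far half. The *estimate* at $t$ is the above difference, computed with the rounded items. It never exceeds the coverage. A rounding is *simple* if:

- for each range type, some initial part of its list, the *core*, consists of used rays whose ranges are not rounded; and
- for each type, the rounded items outside the core have at most $1/\delta$ distinct reaches.

*Claim.* For every solution $S$, some solution of cost at most $(1+2\delta R)\operatorname{cost}(S)$ has a simple rounding whose estimate is everywhere at least the coverage of $S$.

First, consider a tail type with $h$ items in $S$, sorted by nonincreasing reach, and let $q=\lfloor\delta h\rfloor$. Extend the rays of the first $q$ tails to their ends, so that these tails disappear. Split the other tails into consecutive batches of size $q+1$, the last possibly smaller. There are at most $1/\delta$ batches. Round each reach up to the largest one in its batch.

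The rounded reach at position $y$ is at most the original reach at position $y-q$. So no point of the far half lies in more tails of this type than before. The same is clear for the near half.

Second, consider a range type with $h$ rays used in $S$, and again let $q=\lfloor\delta h\rfloor$. If its list has fewer than $q$ unused rays, buy all of them whole and let the core be the entire list. Otherwise buy the first $q$ unused rays whole. Let the core end at the last of them, or be empty if $q=0$. Split the used rays outside the core into consecutive batches of size $q+1$, and round each reach down to the smallest one in its batch.

A point of the far half can lose ranges only from a batch in which some ranges contain it and others do not. There is at most one such batch, so the point loses at most $q$ ranges. If it loses any, then all $q$ new rays contain it, because they come earlier in the list. The near half loses nothing, and the new rays have no tails.

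For each type, we have spent at most $\delta R$ times what $S$ pays for the $h$ rays concerned. Each used ray is counted for at most two types. This proves the claim.

*Dynamic program.* We find the cheapest solution with a simple rounding whose estimate is below the demand at no more than $K$ points. Such a solution is feasible.

A *plan* for a type specifies the size of the core, the at most $1/\delta$ rounded reaches, and the number of non-core items with each of them. Each type has $(mN)^{O(1/\delta)}$ plans.

We sweep $t=1,\dots,m$. The state stores the number of outliers so far. For each of the $O(\log m\log N)$ types whose home contains $t$, it also stores a plan, and counters for the non-core items assigned to each reach so far. We guess a plan on entering the home, and require the counters to match it on leaving.

At $t$ we process, one at a time, the rays whose last point is $t$. For each we choose a segment, pay for it, assign admissible rounded reaches to its non-core items, and update the counters. Rays in a core must be used. Both items of the ray contain $t$, so their plans are in the state.

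We compute the estimate at $t$ after the left-going rays and before the right-going ones. The core items of each type are known from its plan. The number of its non-core items containing $t$ is obtained as follows.

- If $t$ is in the far half, the plan gives this number.
- If $t$ is in the near half and the type is left-going, it is the sum of the counters.
- If $t$ is in the near half and the type is right-going, it is the planned total minus that sum.

Thus the complete runs correspond exactly to the solutions with simple roundings. There are $(mN)^{O(\log m\log N/\delta)}$ states. The ratio is at most $(1+2/r)(1+2\delta R)$ plus the loss from normalizing. Choosing $r$ first and $\delta$ second brings it below $1+\varepsilon$. ∎

## 4 Deleting Approvals

In a CI election, deletion removes a prefix and a suffix of each ballot. It never helps to delete an approval of $p$. Indeed, restoring that whole ballot raises the score of $p$ by one and every other score by at most one. So we assume that $p$ keeps his or her original score $s$.

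If we split each ballot into two parts in advance, then the two deletions become independent rays. The next lemma shows that a good splitting is easy to find.

**Lemma 2.** *Given an instance of Priced-Del-CI, we can compute polynomially many instances of Ray Cover with $K=k-1$. Each of their solutions gives a successful bribery of the same cost. One of the instances has optimum at most $\frac32\mathrm{OPT}$.*

*Proof.* The points are the candidates, and the demand of $t$ is $\max(0,\operatorname{score}(t)-s)$. Each ballot yields up to two rays, which run inward from its two ends. Their costs are the cumulative deletion prices. For a ballot containing $p$, both rays stop just before $p$.

The other nonempty ballots are split according to a common parameter $\theta\in[0,1]$. Let $P$ be the total price of such a ballot. Lay its approvals along $[0,P]$, in axis order, as closed segments whose lengths are their prices. The *pivot* is the leftmost candidate whose segment contains $\theta P$. The right-going ray ends at the pivot, and the left-going ray ends just to its right.

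Every solution of this instance is a successful bribery of the same cost. As $\theta$ grows, each pivot moves only to the right, so there are $O(nm)$ distinct instances.

Fix an optimal bribery. Draw $\theta$ from the continuous distribution function given by
$$F(x)=\frac{x}{2(1-x)}\ \text{ for }x\le\tfrac12,\qquad F(x)=1-F(1-x)\ \text{ for }x\ge\tfrac12.$$
The bound $F(x)\le x/(2(1-x))$ holds for all $x<1$. For $x\ge\frac12$ it reads $1-\frac1{2y}\le\frac y2$ with $y=x/(1-x)$, which is true.

We imitate the optimal bribery ballot by ballot. This is possible exactly if the ballot contains $p$ or keeps its pivot, among other cases. In all remaining cases we delete the whole ballot. No score ends up higher than in the optimal bribery, and $p$ keeps score $s$.

Consider a ballot without $p$ whose kept part has positive price; no other ballot causes extra cost. Suppose that the kept part occupies $[aP,bP]$. The optimal bribery pays $zP$ for this ballot, where $z=a+(1-b)<1$. If $a<\theta<b$, then the pivot is kept. So we delete the whole ballot with probability at most
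$$F(a)+F(1-b)\le\frac{a}{2(1-a)}+\frac{1-b}{2b}\le\frac{z}{2(1-z)}.$$
Doing so costs an extra $(1-z)P$, and hence the expected extra cost is at most $zP/2$. Summing over the ballots, some $\theta$ gives cost at most $\frac32\mathrm{OPT}$. ∎

**Theorem 4.** *Priced-Del-CI has:*

1. *a polynomial-time $12$-approximation;*
2. *a $\frac32$-approximation that runs in time $m^{k-1}$ times a polynomial; and*
3. *for each fixed $\varepsilon>0$, a $(\frac32+\varepsilon)$-approximation that runs in quasi-polynomial time.*

*Proof.* Apply Theorem 2, Theorem 1, or Theorem 3, respectively, to each instance from Lemma 2. Return the cheapest bribery found. ∎

Some constant loss in Lemma 2 is unavoidable unless P = NP, because deletion is hard to approximate even when there are no outliers.

**Theorem 5.** *Priced-Del-CI is APX-complete. It is APX-hard even for $k=1$ and prices in $\{0,1\}$.*

*Proof.* Membership follows from Theorem 4. For hardness, take a cubic graph with edge set $E$ and minimum vertex cover size $\tau$. For each vertex $u$ in turn, the axis lists a candidate $a_u$, three candidates $x_{u,e}$ for the edges $e$ at $u$, a candidate $b_u$, and a separator. Candidate $p$ comes last. We have these voters:

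1. For $p$ and for each separator, one voter approves only this candidate, at deletion price $1$.
2. For each vertex $u$, one voter approves the interval from $a_u$ to $b_u$.
3. For each edge $e=\{u,v\}$, one voter approves the interval between $x_{u,e}$ and $x_{v,e}$, inclusive.

For vertex and edge voters, the two end approvals have price $1$ and the others are free. Since $p$ keeps one approval, success means that the remaining ballots are pairwise disjoint intervals.

Given a vertex cover $U$, let the voter of each $u\in U$ keep only $a_u$. Let the voter of each edge $e$ keep only $x_{u,e}$, for one endpoint $u\in U$. This bribery succeeds and costs $|U|+|E|$.

Conversely, consider a successful bribery of cost $B$. Let $U$ be the set of vertices whose voters are paid a positive amount. Let $E_j$ be the set of edges whose voters are paid $j$. A voter from $E_0$ keeps a separator, so the separator's own voter is paid. Distinct voters keep distinct separators. Hence
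$$B\ge|U|+|E_0|+|E_1|+2|E_2|=|U|+|E|+|E_2|.$$
The voter of an edge $e\notin E_2$ keeps some $x_{u,e}$. The voter of $u$ then loses $a_u$ or $b_u$, so $u\in U$. Adding one endpoint of each edge in $E_2$ to $U$ gives a vertex cover of size at most $B-|E|$.

Thus $\mathrm{OPT}=\tau+|E|$. Since $|E|\le3\tau$, a $(1+\delta)$-approximate bribery yields a $(1+4\delta)$-approximate vertex cover. ∎

## 5 Swapping Approvals

Swaps preserve the lengths of ballots, so in a CI election they slide intervals along the axis. Fitting such intervals together is a packing problem, and a failed packing can force a very long move. Kusek et al. proved NP-completeness for unit prices using large committees. We show that one winner suffices and that the gap is almost as large as possible.

**Theorem 6.** *Swap-CI has a polynomial-time $6m$-approximation. For each fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate within $m^{1-\varepsilon}$, even for $k=1$.*

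*Proof.* **Algorithm.** The *lead* of a candidate is his or her score minus that of $p$. Suppose that $p$ is in no winning committee, and let $\mu>0$ be the $k$-th largest lead. A swap changes each lead by at most two, so $\mathrm{OPT}\ge\mu/2$.

To *pull* a nonempty ballot that misses $p$ means to slide it toward $p$ until it contains $p$. This costs at most $m$ and raises no lead. It lowers the lead of every other candidate who does not gain an approval in this move.

In one round we select up to three nonempty ballots that miss $p$, and pull each of them:

- a shortest one, $A$, whose length we denote by $\ell$;
- the closest one to the right of $p$, denoted $B$, if there is one;
- the closest one to the left of $p$, if there is one.

These ballots may coincide. We claim that every positive lead drops. By symmetry, consider a candidate $c>p$ with a positive lead. Some ballot contains $c$ but not $p$, so $B$ exists and starts at or before $c$. If $c\ge p+\ell$, then $A$ does not contain $c$ after it is pulled. If $c<p+\ell$, then $B$ already contains $c$, because its length is at least $\ell$. In both cases the lead of $c$ drops.

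After at most $\mu$ rounds, at most $k-1$ leads are positive. The cost is at most $3\mu m\le6m\cdot\mathrm{OPT}$.

**Hardness.** Take an N3DM instance in unary and an integer $M>T$. Let $m=8M+T$, and let $p$ be the leftmost candidate. For each $i\in[q]$ we form four ballots:

1. one of length $M$, starting at position $1$;
2. an $a$-ballot of length $M+a_i$, starting at position $M+1$;
3. a $b$-ballot of length $2M+b_i$, starting at position $2M+1$;
4. a $c$-ballot of length $4M+c_i$, starting at position $4M+1$.

The total number of approvals is $qm$.

Suppose that the instance has a solution. For each of its triples $(a,b,c)$, slide the $b$-ballot right by $a$ and the $c$-ballot right by $a+b$. Every candidate then has score $q$, so $p$ wins. The cost is at most $2qT$.

Conversely, consider a successful bribery in which no new voter approves $p$. All scores are at most $q$, and they sum to $qm$, so all equal $q$. Thus, between any two adjacent candidates, as many ballots end as start. The ballots therefore split into $q$ partitions of the axis.

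Each partition has exactly one ballot of the first kind, and its other ballots have total length $7M+T<8M$. So it has at most one $c$-ballot, and hence exactly one. The rest has length below $4M$, so in the same way the partition has exactly one $b$-ballot. What remains has length below $2M$, so it has exactly one $a$-ballot. The three numbers sum to $T$, and we obtain a solution of N3DM.

A new voter who approves $p$ must gain all of the first $M$ candidates, which takes $M$ swaps. So no-instances have $\mathrm{OPT}\ge M$. For $M=(19qT)^{\lceil1/\varepsilon\rceil}$ we have $m\le9M$ and $2qT\cdot m^{1-\varepsilon}<M$, which completes the proof. ∎

**Remark 1.** Kusek et al. also consider charging for a ballot by the distance it slides. Both parts of the proof hold for that cost as well.

With prices, no approximation is left in either domain.

**Theorem 7.** *For Priced-Swap-CI and Priced-Swap-VI, it is NP-hard to decide whether $\mathrm{OPT}=0$, even for $k=1$ and prices in $\{0,1\}$.*

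*Proof.* For CI, use the election from Theorem 6 with $M=T+1$. Swaps to $p$ cost $1$, and all other swaps are free. By the analysis above, $\mathrm{OPT}=0$ exactly if the N3DM instance has a solution.

For VI, take a formula with variables $x_1,\dots,x_h$ and clauses $C_1,\dots,C_q$. The voters are, in order, $v_*,v_0,v_1,\dots,v_q$ and then $q+2$ padding voters. The candidates are as follows.

1. Candidate $p$ is approved by the padding voters.
2. Candidate $d$ is approved by $v_1,\dots,v_q$ and the padding voters.
3. Each literal is a candidate approved only by $v_*$.
4. For $i\in[h]$ and $j\in[q]_0$, a token $y_{i,j}$ is approved only by $v_j$.

Voter $v_j$ may swap $y_{i,j}$ for $x_i$ or for $\neg x_i$ at no cost. For $j\ge1$, this voter may also swap $d$ for a literal of $C_j$ at no cost. All other swaps cost $1$.

Given a satisfying assignment, each $v_j$ with $j\ge1$ swaps $d$ for a true literal of $C_j$. Every voter $v_j$, including $v_0$, then obtains the remaining true literals in exchange for tokens. Each true literal is now approved by exactly $v_*,v_0,\dots,v_q$, and $d$ by exactly the padding voters. The election is VI and no score exceeds $q+2$, so $p$ wins.

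Conversely, in a successful free bribery, $p$ keeps score $q+2$ and $d$ keeps the padding voters. So each $v_j$ with $j\ge1$ swaps $d$ for a literal of $C_j$. This literal is still approved by $v_*$, so by the VI property it is approved by $v_0$ as well. Voter $v_0$ can obtain at most one literal per variable. These literals therefore extend to a satisfying assignment. ∎

## 6 Destructive Bribery

We finally turn to keeping a despised candidate $d$ out of all winning committees. A nonempty CI ballot can grow only outward from its two ends, so it gives two rays with no loss. An empty ballot can start anywhere on the axis. This difference decides whether the problem can be approximated.

**Theorem 8.** *On elections without empty ballots, destructive Priced-Add-CI has a polynomial-time $8$-approximation and a QPTAS. It is NP-hard on such elections, even with polynomially bounded prices.*

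*Proof.* **Algorithms.** It never helps to add $d$ to a ballot. Undoing all additions to that ballot lowers the score of $d$ by one and every other score by at most one.

For each ballot, form two rays that start next to its ends and run outward. Each stops at the end of the axis or just before $d$. The costs are the cumulative prices. Give each candidate $t$ the demand $\max(0,\operatorname{score}(d)+1-\operatorname{score}(t))$, and let $K=m-k$. A demand is met exactly if the candidate ends up ahead of $d$. So this Ray Cover instance is equivalent to our problem, and Theorems 2 and 3 apply.

**Hardness.** One could start from the result of Zhou et al. (2026), but a direct reduction is short. Take a cubic graph with vertex set $[\nu]$ and $\eta$ edges, and ask for an independent set of size $h$. The axis is
$$\alpha,\ Z_1,\ u_1,\ Z_2,\ u_2,\ \dots,\ Z_\nu,\ u_\nu,\ \beta,\ d,$$
where each *zone* $Z_i$ consists of $\nu+1$ candidates. Let $k=\nu(\nu+1)+h$, and let the budget be $\nu\eta$. Every price not listed below is $\nu\eta+1$.

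1. Voters with one-candidate ballots give $\eta+2$ approvals to $d$ and $3$ approvals to each zone candidate.
2. For each edge $\{a,b\}$ with $a<b$, an *edge voter* approves only $\alpha$. Adding the first candidate of $Z_1$ costs $a$, and adding the first candidate of $Z_{a+1}$ costs $b-a$. The other candidates from $Z_1$ to $u_b$ are free.
3. There are $\eta$ *fillers*, who approve only $\beta$. Adding the last candidate of a zone costs $1$. The other candidates from $Z_1$ to $u_\nu$ are free.

To get ahead of $d$, a zone candidate must gain $\eta$ approvals and $u_i$ must gain $\eta+3$. Candidates $\alpha$ and $\beta$ cannot get ahead within the budget. For a bribery, let $X_i$ and $Y_i$ be the numbers of edge voters and of fillers whose ballots meet $Z_i$. Put $X_{\nu+1}=0$ and $Y_{\nu+1}=\eta$.

Suppose that $U$ is an independent set of size $h$. Extend the ballot of each edge with an endpoint $i\in U$ up to $u_i$. The numbers $X_i$ are nonincreasing, so we can extend the fillers over whole zones in such a way that $Y_i=\eta-X_i$. Each filler also takes the free vertex candidate that comes next on the left, if any.

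The cost is $\sum_{i\le\nu}(X_i+Y_i)=\nu\eta$. Each zone candidate gains $\eta$ approvals. Each $u_i$ with $i\in U$ gains $X_i+Y_{i+1}=\eta+3$. So $k$ candidates are ahead of $d$.

Conversely, consider a successful bribery within the budget. At most $\nu-h$ zone or vertex candidates fail to get ahead of $d$. Thus every zone has a member who gets ahead, and $X_i+Y_i\ge\eta$ for all $i$.

Each voter is paid at least the number of zones that his or her ballot meets. The budget forces equality for every voter, and also $X_i+Y_i=\eta$ for every $i$. In particular, if the voter of edge $\{a,b\}$ meets any zone, then the last zone met is $Z_a$ or $Z_b$.

Candidate $u_i$ gains at most $X_i+Y_{i+1}=\eta+X_i-X_{i+1}$ approvals. If $u_i$ gets ahead of $d$, then three edge voters have $Z_i$ as their last zone, and these must be the three edges at $i$. At least $h$ vertex candidates get ahead. Each edge voter has only one last zone, so their vertices are independent. ∎

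Kusek et al. prove the hardness of destructive priced swaps in CI elections with budget zero, both for arbitrary swaps and for swaps away from $d$. Those two problems therefore admit no approximation unless P = NP. The same holds for the two remaining problems.

**Theorem 9.** *It is NP-hard to decide whether $\mathrm{OPT}=0$ for destructive Priced-Add-CI with empty ballots allowed. The same holds for destructive Priced-Swap-VI, even for $k=1$.*

*Proof.* For addition, we adapt the independent set gadget that Kusek et al. use for swaps. Given a cubic graph and an integer $k$, place the vertices on the axis with a dummy between any two consecutive ones, and put $d$ last. Two voters approve only $d$. Each edge has a voter with an empty ballot, who may add either endpoint for free. All other additions cost $1$.

Because of the dummies, a free bribery gives each edge voter at most one approval. A vertex gets ahead of $d$ exactly if it receives all three of its edges. So $k$ candidates can get ahead for free exactly if the graph has an independent set of size $k$.

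For swaps, take the VI election from Theorem 7 and append a voter who approves only $p$. All swaps of this voter cost $1$. After any free bribery, $p$ has score $q+3$, $d$ has score at least $q+2$, and everyone else has score at most $q+2$. So $d$ loses exactly if all of $v_1,\dots,v_q$ swap $d$ away. As before, this is possible exactly if the formula is satisfiable. ∎

## 7 Summary

The complexity reversals of structured approval bribery differ greatly in depth. For deletion in CI elections, and for destructive addition without empty ballots, the cost of bribery can still be estimated within a constant factor. For unit-price swaps in CI elections, essentially only a linear factor is achievable. For priced swaps, even recognizing cost zero is NP-hard.

Two gaps remain. We have not determined the best constant for deletion, even for a single winner, where it lies above $1$ (unless P = NP) and is at most $3/2$. We also do not know whether Ray Cover has a polynomial-time approximation scheme. By Lemma 2, such a scheme would give ratio $3/2+\varepsilon$ for deletion in polynomial time for all committee sizes.
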